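# Hidden-State Privacy of Zeroth-Order Optimization with Reused Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden-state analysis shows that the privacy loss of noisy zeroth-order gradient descent stops growing with the number of steps $T$, provided that the update directions are drawn afresh at random. Composition needs no such assumption. We ask how much amplification remains when the directions come from a pool of $N$ orthonormal frames, used in an arbitrary order. For strongly convex quadratic losses with a record-independent Hessian, the answer lies between saturation and composition. With two frames, the Rényi privacy loss of the last iterate is bounded. For every fixed $N\ge3$, its worst case over all dimensions is $O(T^{1-2/N})$. It is also at least $T^{\gamma_N}$, even for mean estimation, where $\gamma_N>0$ and $\gamma_N\to1$. With one direction per step, a pool of $O(\log^2T)$ directions already forces a loss of $T^{1-o(1)}$. The proofs identify the privacy loss with the best constant in Sakai's inequality for products of orthogonal projections. That constant was known to be unbounded for three projections, and we show that it grows polynomially.

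## 1 Introduction

Large models are expensive to train under differential privacy (DP), in part because per-sample gradients must be computed and clipped. Zeroth-order methods avoid this cost. They probe the loss along a few directions and privatize one scalar per direction (Zhang et al., 2024; Tang et al., 2024). Their privacy is usually accounted by composition, so the Rényi budget grows linearly in $T$.

Chien, Chen and Li (2025) showed that releasing only the last iterate changes this. For smooth strongly convex losses on a ball, their algorithm Noisy-ZOGD has a privacy bound independent of $T$. Their proof relies on a fresh, uniformly random orthonormal frame at every step.

This makes the distribution of the directions a privacy assumption, which it never was under composition. There are practical reasons to depart from it. Directions may be learned from public data or supplied by a server. They may also be reused: FedKSeed keeps a finite pool of seeds to save communication and samples them non-uniformly (Qin et al., 2024). We therefore ask:

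*How does last-iterate privacy grow when someone else chooses a small pool of frames and the order in which they are used?*

One might expect a finite pool to force saturation, since the algorithm keeps overwriting the same few subspaces. This is true for two frames and false for three.

**Our contributions.**

- *Exact Privacy Loss*: We compute the loss of every direction schedule on quadratics. For mean estimation with directional noise, it is the one-step loss times Sakai's constant.
- *A Power Saving for Every Pool*: With $N$ frames, the loss is $O(T^{1-2/N})$, uniformly in the dimension, the frames and their order.
- *Polynomial Lower Bounds*: Three frames can force a loss of $T^{\Omega(1)}$. For every $\nu>0$, some fixed number of frames can force $T^{1-\nu}$. So no power saving holds for all pool sizes at once.

The technical lemmas are proved in the appendices.

## 2 Preliminaries and Problem formulation

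Two datasets of $n$ records are adjacent if they differ in one record. All spaces are finite-dimensional and Euclidean, and all projections are orthogonal.

### 2.1 Differential Privacy

The *Rényi privacy loss* of order $\alpha>1$ of an algorithm $\mathcal A$ is the supremum of $D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))$ over adjacent datasets (Mironov, 2017). We use the standard Gaussian formula, with the convention $0/0=0$:
$$D_\alpha\big(\mathcal N(a,\Sigma)\,\|\,\mathcal N(a',\Sigma)\big)=\frac\alpha2\sup_p\frac{\langle p,a-a'\rangle^2}{p^\top\Sigma p}.\tag{1}$$
The same supremum determines the entire $(\varepsilon,\delta)$ curve of the pair. Our lower bounds therefore apply to approximate DP as well.

### 2.2 Zeroth-Order Optimization

Let $\bar\ell(w)=\frac1n\sum_i\ell(w;x_i)$ and $\hat g(w;u)=\frac{\bar\ell(w+\xi u)-\bar\ell(w-\xi u)}{2\xi}u$. From a fixed $w_0$, Noisy-ZOGD iterates
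$$w_t=w_{t-1}-\frac\eta K\sum_{k=1}^K\hat g(w_{t-1};u_{t,k})+\frac\eta{\sqrt K}\sum_{k=1}^KG_{t,k}u_{t,k}+\frac\eta{\sqrt d}G_t.\tag{2}$$
Here $u_{t,1},\dots,u_{t,K}$ is an orthonormal frame in $\mathbb R^d$. The noises $G_{t,k}\sim\mathcal N(0,\beta\sigma^2)$ and $G_t\sim\mathcal N(0,(1-\beta)\sigma^2I)$ are independent, and $\beta\in(0,1]$. We omit clipping and projection until the remarks in Section 3.2.

A *schedule* is a sequence of $T$ frames fixed in advance, without access to the data or the noise. Its *pool size* is the number of distinct frames. We write $P_t$ for the projection onto the span of the $t$-th frame.

We consider the losses
$$\ell(w;x)=\tfrac12w^\top Hw-\langle x,w\rangle,\qquad \|x\|\le\Delta,\qquad 0\prec mI\preceq H\preceq MI,$$
with step size $h:=\eta/K\le1/M$. *Mean estimation* is the case $H=I$ and $h=1$, which matches the choice $\eta=K/M$ of Chien, Chen and Li.

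## 3 Hidden-state DP Analysis for Arbitrary Schedules

### 3.1 An Exact Privacy Formula

For $p\in\mathbb R^d$, define $p_T=p$ and $p_{t-1}=(I-hHP_t)p_t$.

**Theorem 3.1 (Exact Loss and Composition Baseline).** *The Rényi privacy loss of $w_T$ equals $\frac{2\alpha\Delta^2}{n^2K\beta\sigma^2}\,T_{\rm eff}$, where*
$$T_{\rm eff}=\sup_p\frac{\big\|\sum_{t=1}^TP_tp_t\big\|^2}{\sum_{t=1}^T\Big(\|P_tp_t\|^2+\frac{(1-\beta)K}{\beta d}\|p_t\|^2\Big)}\le T.\tag{3}$$

*Proof.* The two-point quotient is exact on quadratics. Hence $w_t=(I-hP_tH)w_{t-1}+hP_t\bar x+\zeta_t$, where $\bar x$ is the mean record and $\zeta_t$ is a centered Gaussian with covariance $h^2K\sigma^2(\beta P_t+(1-\beta)\frac KdI)$. Unrolling gives
$$\langle p,w_T\rangle=\langle p_0,w_0\rangle+h\Big\langle\sum_tP_tp_t,\bar x\Big\rangle+\sum_t\langle p_t,\zeta_t\rangle.$$
Over adjacent datasets, $\bar x-\bar x'$ fills the ball of radius $2\Delta/n$. Now apply (1). The bound $T_{\rm eff}\le T$ is Cauchy–Schwarz. ∎

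We call $T_{\rm eff}$ the *effective number of steps*. Composition corresponds to $T_{\rm eff}=T$ and saturation to $T_{\rm eff}=O(1)$. The noise variance needed for a given privacy level is proportional to $T_{\rm eff}$.

For a product $A=(I-Q_L)\cdots(I-Q_1)$, where the $Q_t$ are projections, let $\mathsf S(A)$ be the least constant in *Sakai's inequality*
$$\|z-Az\|^2\le\mathsf S(A)\,\big(\|z\|^2-\|Az\|^2\big)\quad\text{for all }z.$$
By Pythagoras, $\|z\|^2-\|Az\|^2$ is the sum of the squared step lengths of the orbit, so $\mathsf S(A)\le L$. If some $Q_t\ne0$, then $A$ has a kernel and $\mathsf S(A)\ge1$. Let $\mathsf S_N(T)$ be the supremum of $\mathsf S(A)$ over products of at most $T$ factors, at most $N$ of them distinct, in any dimension.

For mean estimation with $\beta=1$, both sums in (3) telescope, and
$$T_{\rm eff}=\mathsf S\big((I-P_1)\cdots(I-P_T)\big).\tag{4}$$
So a schedule leaks exactly when its projections can move a vector far while barely shortening it.

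### 3.2 Hidden-state Privacy Analysis for a Finite Pool

**Theorem 3.2 (Hidden-State Privacy with Reused Directions).**

*(a) Every schedule with pool size at most $N$, where $N\ge2$, satisfies*
$$T_{\rm eff}\le\frac{9\cdot72^{N-1}}{(hm)^2}\,T^{1-2/N}.$$

*(b) For each $N\ge3$ there is $\gamma_N>0$, with*
$$\gamma_N=1-O\Big(\frac{\log\log N}{\log N}\Big)\quad\text{as }N\to\infty,$$
*such that the following holds. For every $\beta\in(0,1]$ and all large $T$, there are $d$, $K$ and a schedule with pool size at most $N$ for which mean estimation has $T_{\rm eff}\ge T^{\gamma_N}$.*

*(c) For $K=1$ and $\beta=1$, there are schedules with dimension and pool size $O(\log^2T)$ for which mean estimation has $T_{\rm eff}\ge T^{1-O(1/\log\log T)}$.*

Part (b), identity (4) and Lemma 3.5 below also give a statement purely about projections.

**Corollary 3.3 (Growth of Sakai's constant).** *For $N\ge3$ and all large $T$,*
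$$T^{\gamma_N}\le\mathsf S_N(T)\le72^{N-1}T^{1-2/N}.$$

The proof of Theorem 3.2 uses five lemmas. The first compares an orbit with any path that moves in the same subspaces.

**Lemma 3.4 (Shadowing).** *Let $A=(I-Q_L)\cdots(I-Q_1)$. Suppose $z_t-z_{t-1}\in\operatorname{ran}Q_t$ for all $t$, and $\sum_t\max(\|Q_tz_{t-1}\|,\|Q_tz_t\|)^2\le c$. Then*
$$\|Az_0-z_L\|^2\le c,\qquad\|z_0\|^2-\|Az_0\|^2\le4c,\qquad\|z_L-z_0\|^2\le9c\,\mathsf S(A).$$

**Lemma 3.5 (Power saving).** *For $N\ge2$, $\mathsf S_N(T)\le72^{N-1}T^{1-2/N}$.*

For the lower bounds we work with reflections, because they can be composed without error.

**Definition 3.6 (Flip).** A *flip* consists of subspaces $V_a$ with projections $Q_a$, a unit vector $z_0$, and a word $a_1a_2\cdots$, such that the path $z_t=(I-2Q_{a_t})z_{t-1}$ ends at $-z_0$. Its *cost* is
$$\sum_t\|Q_{a_t}z_{t-1}\|^2=\tfrac14\sum_t\|z_t-z_{t-1}\|^2,$$
and its *overlap* is $\sum_a\|Q_az_0\|^2$. It is an $(N,L,c,\omega)$-flip if its number of subspaces, length, cost and overlap are at most $N,L,c,\omega$, respectively.

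By Lemma 3.4, a flip of cost at most $c$ gives a product with the same word and
$$\mathsf S(A)\ge\frac4{9c}.\tag{5}$$

The simplest flip uses two lines at angle $\pi/(2g)$ in the plane, with $z_0$ orthogonal to one of them. The two reflections compose to a rotation by $\pi/g$. This *two-line flip* is a $(2,2g,2g,3/g^2)$-flip for every integer $g\ge1$. It has small overlap but large cost. The next flip has cost close to the reciprocal of its length.

**Lemma 3.7 (An efficient flip).** *For odd $q\ge3$ and $j\ge1$, let $B=qj+j^2$. There is a $\big(B,\,3j^3q^j,\,6j^2(3/q)^j,\,B\big)$-flip in dimension at most $3j^2$ whose subspaces are all lines.*

Its pool still grows with its length. The following lemma is the main tool for removing that growth.

**Lemma 3.8 (Composition of flips).** *Consider an outer $(N,L,c,\omega)$-flip and an inner $(N',L',c',\omega')$-flip.*

*(i) There is an $(NN',LL',cc',\omega\omega')$-flip.*

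*(ii) If $N\le r^2$ for an integer $r\ge1$, and $64L^3\omega'\le\min(c,\omega,1)$, there is a $(3N'+2r,\,7LL',\,4cc',\,3\omega\omega')$-flip.*

In (ii), the composed flip can have far fewer subspaces than the outer one, while the other parameters lose only absolute constants.

The last lemma is a quantitative adaptation of a device of Paszkiewicz (2012) and Kopecká and Müller (2014).

**Lemma 3.9 (Reduction to three projections).** *Let $Q_1,\dots,Q_N$ be projections on $\mathcal H$, and let $\lambda\ge2$ be an integer. There are three projections on a space containing $\mathcal H$ with the following property. For each $a$, some product of at most $3\lambda^{4N+3}$ of them maps $\mathcal H$ into itself and, on $\mathcal H$, is within $4/\lambda$ of $I-Q_a$ in operator norm.*

*Proof of Theorem 3.2.*

**Part (a).** Put $z_t=H^{-1/2}p_t$, and let $Q_t$ project onto $H^{1/2}\operatorname{ran}P_t$. At most $N$ of the $Q_t$ are distinct, and $z_t-z_{t-1}=hH^{1/2}P_tp_t\in\operatorname{ran}Q_t$. For every vector $y$,
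$$\|Q_tH^{-1/2}y\|^2=\sup_{v\in\operatorname{ran}P_t}\frac{\langle y,v\rangle^2}{v^\top Hv}\le\frac{\|P_ty\|^2}m.$$
Also $\|P_tp_{t-1}\|=\|P_t(I-hH)P_tp_t\|\le\|P_tp_t\|$. Lemma 3.4 therefore gives
$$h^2m\Big\|\sum_tP_tp_t\Big\|^2\le\|z_T-z_0\|^2\le\frac{9\,\mathsf S_N(T)}m\sum_t\|P_tp_t\|^2.$$
The claim follows from (3) and Lemma 3.5.

**From products to schedules.** Any product $A$ of at most $T$ factors defines a schedule through (4). To equalize the ranks, enlarge each subspace by its own new orthogonal coordinates. To reach length exactly $T$, repeat a factor. Neither change affects $A$ on the original space.

For $\beta=1$ this gives $T_{\rm eff}\ge\mathsf S(A)$. For $\beta<1$, append unused coordinates. The isotropic term in (3) tends to zero as $d\to\infty$, so $T_{\rm eff}\ge\mathsf S(A)/2$ for large $d$. It remains to construct products with large $\mathsf S(A)$.

**Part (c).** In Lemma 3.7, take $q$ odd in $[\ln T,\ln T+2)$ and $j$ maximal with $3j^3q^j\le T$. Then $j\le\ln T/\ln\ln T$ and $q^j\ge T/(3q(j+1)^3)$. The dimension and pool size are $O(\log^2T)$. By (5),
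$$\mathsf S(A)\ge\frac{2\,q^j}{27j^23^j}\ge T^{1-O(1/\log\log T)}.$$

**Part (b), large pools.** Fix $\nu\in(0,1/12]$, and set
$$\tau=\nu/5,\qquad\rho=1-\tau/2,\qquad J=\lceil2/\tau\rceil,\qquad s_i=1-5\nu-2\rho^i.$$
Note that $\rho^J\le1/2$. Choose three more parameters:

- $q$ is the least odd integer at least $3^{1/\nu}$.
- $k_0\ge1$ satisfies $e^{\nu k}\ge168qk^3$ for all $k\ge k_0$. We can take $k_0=O(\nu^{-2})$.
- $N_0$ is the least power of four that is at least $\max\{4q(k_0/\tau)^2,4^{J+3}\}$. Thus $N_0=e^{O(1/\nu)}$.

We claim that for every integer $i\ge0$ and every real $k\ge k_0$, there is a
$$\big(4^iN_0,\ e^k/7,\ e^{-s_ik}/7,\ e^{-\nu k}/7\big)\text{-flip}.\tag{6}$$

*Case $i=0$.* Take the two-line flip with $g=\lceil e^{\nu k}\rceil$. Its length and cost are at most $4e^{\nu k}$, and its overlap is at most $3e^{-2\nu k}$. This suffices, because $s_0\le-1$.

*Case $k\le k_0/\tau$.* Apply Lemma 3.8(i) with that two-line flip as the inner flip. The outer flip comes from Lemma 3.7 with $j=\lfloor(1-2\nu)k/\ln q\rfloor\in[1,k]$. Since $3/q\le q^{\nu-1}$, we have $(3/q)^j\le qe^{-(1-3\nu)k}$. The result is a
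$$\big(4qk^2,\ 12k^3e^{(1-\nu)k},\ 24qk^2e^{-(1-4\nu)k},\ 6qk^2e^{-2\nu k}\big)\text{-flip}.$$
By the choice of $k_0$ and $N_0$, it satisfies (6) for every $i$.

*Case $i\ge1$ and $k>k_0/\tau$.* We induct on $\lfloor k\rfloor$, for all $i$ simultaneously. Both $\tau k$ and $(1-\tau)k$ lie in $[k_0,k-1]$. Take the outer flip from (6) at $(i+J,\tau k)$, and the inner flip from (6) at $(i-1,(1-\tau)k)$. Since $\nu(1-\tau)\ge4\tau$,
$$64L^3\omega'=\frac{64}{7^4}e^{3\tau k-\nu(1-\tau)k}\le\frac{e^{-\tau k}}7\le\min(c,\omega,1).$$
So Lemma 3.8(ii) applies with $r=2^{i+J}\sqrt{N_0}$. We have $2r\le4^{i-1}N_0$, so the new flip has at most $4^iN_0$ subspaces. The normalization by $7$ absorbs the constants $7$, $4$ and $3$. The cost exponent is at least $s_i$, because
$$(1-\tau)\rho^{i-1}+\tau\rho^{i+J}\le\rho^{i-1}(1-\tau/2)=\rho^i.$$
This proves (6).

Now take $i=\lceil(2/\tau)\ln(2/\nu)\rceil$, so that $s_i\ge1-6\nu$, and take $k=\ln T$. By (5), we obtain a product of length at most $T$ with $\mathsf S(A)\ge3T^{1-6\nu}$. It has $\exp(O(\nu^{-1}\log\nu^{-1}))$ distinct factors. Solving for $\nu$ gives the stated rate for $\gamma_N$.

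**Part (b), three frames.** With $\nu=1/12$, we have an absolute constant $N_*$ and, for all large $L$, a flip with $N_*$ subspaces, length at most $L$ and cost at most $c:=L^{-1/2}/7$. Let $A$ be its product of projections.

Replace each factor using Lemma 3.9 with $\lambda=\lceil4L/c\rceil$. This gives a product $A'$ in three projections, of length $L^{O(1)}$, with $\|A'z_0-Az_0\|\le c$. By Lemma 3.4,
$$\|z_0-A'z_0\|\ge2-\sqrt c-c\ge1,\qquad1-\|A'z_0\|^2\le4c+2c.$$
Hence $\mathsf S(A')\ge1/(6c)\ge\sqrt L$. Taking $L$ to be a small fixed power of $T$ gives a positive exponent for $N=3$, and hence for every $N\ge3$. ∎

**Further Remarks.** First, clipping and projection do not prevent the lower bounds. Take $w_0=0$ and the datasets $(0,\dots,0,\pm x)$, where $\|x\|=\Delta/2$ and $x$ points in the worst direction. Fix the schedule and the product $n\sigma$, and let $n\to\infty$. All iterates are $O(1/n)$ in probability. With probability tending to one, neither clipping at $\Delta$ nor projection onto a fixed ball around the origin is ever active. The two outputs therefore approach, in total variation, a Gaussian pair with $T_{\rm eff}/4$ effective steps.

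Second, a simple rule restores saturation. If every $g$ consecutive steps use the whole pool, inequality (7) in Appendix C gives $\mathsf S(A)=O(\sqrt N g)$. The proof of (a) then gives $T_{\rm eff}=O(\sqrt Ng/(hm)^2)$. This is the quasi-periodic setting of Sakai (1995).

Third, isotropic noise also protects against bad schedules, at a price that depends on the dimension. For mean estimation, the numerator in (3) is at most $4\|p_T\|^2$, so $T_{\rm eff}\le\frac{4\beta d}{(1-\beta)K}$ when $\beta<1$. Part (b) shows that no dimension-free cap exists, even for three frames.

## 4 Related Works

**Hidden-state privacy.** Privacy amplification by iteration was introduced by Feldman et al. (2018). Convergent bounds for first-order methods appear in Chourasia et al. (2021) and Altschuler and Talwar (2022). Chien, Chen and Li (2025) treat zeroth-order updates with fresh random frames, and mechanism (2) is theirs. Annamalai (2024) defeats amplification with a specially designed non-convex loss. Our lower bounds use the ordinary squared loss, and the leakage comes from the schedule.

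**Products of projections.** Amemiya and Ando (1965) proved that arbitrary products of finitely many projections converge weakly, and asked about norm convergence. Sakai (1995) used the inequality of Section 3.1 to settle the quasi-periodic case. Kirchheim, Kopecká and Müller (2009, 2011) obtained length-independent bounds for subspaces of bounded dimension or codimension, so $K$ must grow with $T$ in Theorem 3.2(b).

Paszkiewicz (2012) disproved norm convergence with five projections. Kopecká and Müller (2014) reduced this to three, and Kopecká and Paszkiewicz (2017) simplified the construction. These are the closest earlier results, and they imply $\mathsf S_3(T)\to\infty$. They spend a new scale on each small rotation and do not give polynomial word lengths. To our knowledge, Corollary 3.3 is the first polynomial lower bound for a fixed number of projections.

**Borrowed ideas.** Moving a vector along a fine polygon is the classical Zeno device, used in the counterexamples above. Exchanging nearly equal registers, as in Appendix D, is in the spirit of embezzlement (van Dam and Hayden, 2003). Recording the step count in a clock register, as in Appendix E, goes back to Feynman (1985).

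## A Conclusion and future works

On the quadratics studied here, a finite pool of frames always amplifies privacy by a power of $T$. From three frames on, it does not guarantee dimension-free saturation, and the guaranteed power saving tends to zero as the pool grows.

**Future directions.** We have not determined the exact exponent for any fixed $N\ge3$. For $N=3$ it lies between a very small positive constant and $1/3$. The upper bound covers a record-independent Hessian, without clipping or projection. The lower bounds require control of both the frames and their order, so they are not attacks on systems that sample their pool honestly. Random frames used in an adversarial order are a natural next case.

## B Proof of Lemma 3.4

Let $r_t=z_t-(I-Q_t)\cdots(I-Q_1)z_0$, with $r_0=0$. Since $(I-Q_t)z_t=(I-Q_t)z_{t-1}$, we have the orthogonal decomposition $r_t=(I-Q_t)r_{t-1}+Q_tz_t$. Taking squared norms and summing,
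$$\|r_L\|^2+\sum_t\|Q_tr_{t-1}\|^2=\sum_t\|Q_tz_t\|^2\le c.$$
This gives the first claim. The second follows from
$$\|z_0\|^2-\|Az_0\|^2=\sum_t\|Q_t(z_{t-1}-r_{t-1})\|^2\le2c+2c.$$
Consequently $\|z_L-z_0\|\le\sqrt c+2\sqrt{c\,\mathsf S(A)}$. Either $\mathsf S(A)\ge1$, or every $Q_t$ is zero and the path is constant. The third claim holds in both cases. ∎

## C Proof of Lemma 3.5

Let $z_t=(I-Q_{a_t})z_{t-1}$ be an orbit of length $L\le T$, with labels in $\{1,\dots,N\}$. Put
$$R=\|z_L-z_0\|,\qquad E=\sum_t\|z_t-z_{t-1}\|^2,\qquad G(z)=\sum_{a=1}^N\|Q_az\|^2.$$

**Blocks.** Split the word greedily into minimal blocks that contain all $N$ labels, followed by at most one incomplete block. Let $E_I$ be the part of $E$ that comes from block $I$. Given $g\ge1$, call a block *short* if it is complete and has length at most $g$.

A block without its last letter uses at most $N-1$ labels. So any two iterates of block $I$, including its starting point, are at squared distance at most $2\mathsf S_{N-1}(|I|)E_I$.

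In a complete block, each $Q_a$ annihilates some iterate. Therefore
$$G(z)\le2N\mathsf S_{N-1}(g)E_I$$
at both endpoints of a short block. By convexity, this also holds on the segment between them.

**A potential.** Work in orthonormal coordinates that diagonalize $G$. Let $R_k$ be the $k$-th coordinate of $z_L-z_0$, and define the $C^1$ function
$$\Psi(z)=\sum_k\operatorname{sign}(R_k)\int_0^{z^{(k)}}\min(|u|,|R_k|)\,du.$$
The $k$-th integrand has integral at least $R_k^2/4$ over any interval of length $|R_k|$. Hence $\Psi(z_L)-\Psi(z_0)\ge R^2/4$. Moreover, $\|\nabla\Psi\|\le R$ and $G(\nabla\Psi(z))\le G(z)$.

By the mean value theorem, the increment of $\Psi$ across block $I$ equals
$$\sum_{t\in I}\langle Q_{a_t}\nabla\Psi(\bar z),z_t-z_{t-1}\rangle$$
for some $\bar z$ between the endpoints of $I$. For a short block, Cauchy–Schwarz bounds this by $\sqrt{gG(\bar z)E_I}\le\sqrt{2Ng\,\mathsf S_{N-1}(g)}\,E_I$. For any other block, the increment is at most $R\sqrt{2\mathsf S_{N-1}(|I|)E_I}$.

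Write $b=\sum_{I\text{ not short}}\mathsf S_{N-1}(|I|)$. Summing over the blocks gives
$$R^2/4\le\sqrt{2Ng\,\mathsf S_{N-1}(g)}\,E+R\sqrt{2bE}.$$
Since $R\sqrt{2bE}\le R^2/8+4bE$, we conclude that
$$\mathsf S(A)\le8\sqrt{2Ng\,\mathsf S_{N-1}(g)}+32\sum_{I\text{ not short}}\mathsf S_{N-1}(|I|).\tag{7}$$

**Induction.** For $N=2$, first delete consecutive repeated letters, which leaves $A$ unchanged. Every complete block then has length $2$. With $g=2$ and $\mathsf S_1=1$, inequality (7) gives $\mathsf S(A)\le8\sqrt8+32<72$.

For $N\ge3$, assume $\mathsf S_{N-1}(l)\le Cl^{1-2/(N-1)}$ for all $l\ge1$, where $C=72^{N-2}\ge2N$. Take $g=T^{(N-1)/N}$. We bound the three contributions to (7):

- The first term is at most $8CT^{1-2/N}$.
- Blocks longer than $g$ contribute at most $32CTg^{-2/(N-1)}=32CT^{1-2/N}$.
- The incomplete block contributes at most $32CT^{1-2/N}$.

The total is $72CT^{1-2/N}$, as required. ∎

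## D Proof of Lemma 3.7

We build curves that each contain scaled copies of the previous one. One register follows each curve. Adjacent registers then hold nearly equal contents, so exchanging them is cheap.

**The curves.** Let $\varrho=\sin\frac\pi{2q}$, and let $\phi_a=e_1\cos\frac{a\pi}q+e_2\sin\frac{a\pi}q$ for $0\le a\le q$. The unit vector $v_a=(\phi_{a-1}-\phi_a)/(2\varrho)$ is orthogonal to the midpoint $\bar\phi_a=(\phi_{a-1}+\phi_a)/2$. Define isometries $U_{i,a}:\mathbb R^i\to\mathbb R^{i+1}$ by
$$U_{i,a}e_1=(-1)^{a-1}v_a,\qquad U_{i,a}e_l=e_{l+1}\quad(2\le l\le i).$$

We define maps $\Gamma_i:\mathbb Z\to\mathbb R^{i+1}$ that are even and $2q^i$-periodic, with $\Gamma_i(0)=e_1$ and $\Gamma_i(q^i)=-e_1$. Start from $\Gamma_0(s)=(-1)^s$. For $1\le a\le q$, put
$$\Gamma_i(s)=\bar\phi_a+\varrho\,U_{i,a}\Gamma_{i-1}(s),\qquad(a-1)q^{i-1}\le s\le aq^{i-1}.\tag{8}$$
The values at the two ends of this interval are $\phi_{a-1}$ and $\phi_a$, so the definition is consistent. Extend it evenly and periodically. Since $\Gamma_{i-1}$ has the same symmetries, for every integer $s$ there is an $a$ such that (8) holds at both $s$ and $s+1$.

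**The registers.** In $\bigoplus_{i=0}^j\mathbb R^{i+1}$, let $Z(s)$ have components $Z_i(s)=\varrho^{j-i}\Gamma_i(s)$. Since $q$ is odd, $Z(q^j)=-Z(0)$. We now pass from $Z(s)$ to $Z(s+1)$ by reflections.

Let $\delta_i=Z_i(s+1)-Z_i(s)$, and let $U_i$ be the isometry in (8) for this step. Then
$$U_i^\top Z_i(s)=Z_{i-1}(s),\qquad\delta_i=U_i\delta_{i-1},\qquad\|\delta_i\|=2\varrho^j.$$
Let $R_0$ negate register $0$. For $i\ge1$, let $R_i$ be the reflection that negates the subspace $\{U_iy-y\}$, where $y$ ranges over register $i-1$. It exchanges $y$ with $U_iy$. Thus it fixes $Z(s)$, exchanges $\delta_{i-1}$ with $\delta_i$, and fixes every other $\delta_l$.

Consider the states $Z(s)+\sum_ib_i\delta_i$ with bits $b_i\in\{0,1\}$. On these states, $R_0$ toggles $b_0$, and $R_i$ exchanges $b_{i-1}$ with $b_i$. For $i=j,j-1,\dots,0$ in turn, apply $R_0,R_1,\dots,R_i$. This changes all the bits from $0$ to $1$ in $(j+1)(j+2)/2\le3j^2$ reflections. Each reflection changes at most two bits, so it costs at most $2\varrho^{2j}$.

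**Counting.** Over all $q^j$ steps, the cost is at most $6j^2(q\varrho^2)^j\le6j^2(3/q)^j$. Normalizing $Z(0)$, whose norm is at least $1$, can only reduce it.

Each $R_i$ with $i\ge1$ is a product of $i$ reflections in the mutually orthogonal lines spanned by $U_{i,a}e_l-e_l$. Splitting it this way preserves the cost and multiplies the length by at most $j$. Only the line with $l=1$ depends on $a$, so there are at most $1+qj+j(j-1)/2\le B$ lines. The overlap is at most the number of lines, and the dimension is $(j+1)(j+2)/2\le3j^2$. ∎

## E Proof of Lemma 3.8

Let the outer flip have space $\mathcal H$, subspaces $V_a$, word $(a_t)$ and path $(z_t)$. Let the inner flip have space $\mathcal H'$, subspaces $V'_j$ with projections $Q'_j$, and path $(z'_s)$. Write $o=z'_0$.

**Part (i).** Let $\mathcal E=\mathcal H\oplus\bigoplus_a(V_a\otimes o^\perp)$. Define isometries $\iota_a:V_a\otimes\mathcal H'\to\mathcal E$ by $\iota_a(v\otimes o)=v$ and by the identity on $V_a\otimes o^\perp$. The new subspaces are $W_{a,j}=\iota_a(V_a\otimes V'_j)$.

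To execute outer letter $a$ at a state $z\in\mathcal H$, run the inner word with the subspaces $W_{a,j}$. Put $v=Q_az$. Since $z-v$ is orthogonal to the range of $\iota_a$, the successive states are
$$z-v+\iota_a(v\otimes z'_s).$$
They end at $z-2v$, at cost at most $\|v\|^2c'$. So lengths and costs multiply. The overlap is $\sum_{a,j}\|Q_az_0\|^2\|Q'_jo\|^2\le\omega\omega'$.

**Part (ii).** We may assume that the outer word has length exactly $L$. After discarding unused subspaces, there are at most $L$ outer labels. Set $\theta=64L^2\omega'$, so that $0<\theta\le\min(1,\omega)$ and $L\theta\le c$.

The plan is to select an outer label by its row and column in an $r\times r$ grid. Labels that share a row or column would interfere with each other. We cancel this interference by a small change of the inner product, which a clock makes possible.

*Step 1: add a clock.* Let $f_1,\dots,f_{2L}$ be unit vectors in $\mathbb R^{2L}$ with pairwise inner products $1-\theta$. Their Gram matrix is at least $\theta I$, so they form a basis.

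The permutations $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots(2L\ 1)$ of this basis are isometric involutions. Let $C_+$ and $C_-$ be the subspaces that they negate. In $\widetilde{\mathcal H}=\mathcal H\otimes\mathbb R^{2L}$, define
$$\widetilde V_a=V_a\otimes F_a,\qquad\widetilde V_\pm=\mathcal H\otimes C_\pm,\qquad\text{where }F_a=\operatorname{span}\{f_{2t-1},f_{2t}:a_t=a\}.$$

The letters $a_t,+,-$ take $z_{t-1}\otimes f_{2t-1}$ to $z_t\otimes f_{2t+1}$, with clock indices read modulo $2L$. This defines a flip of $X_0=z_0\otimes f_1$. The original labels contribute cost at most $c$ and overlap at most $\omega$. Each clock step costs $\theta/2$, so the two clock labels contribute cost $L\theta$ and overlap $\theta$.

Apply part (i) to this flip. We obtain a space $\mathcal E\supset\widetilde{\mathcal H}$ with subspaces $W_{a,j}$ and $W_{\pm,j}$. We keep the $2N'$ clock subspaces $W_{\pm,j}$. From now on, $a$ and $b$ denote original labels.

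While label $a$ is being executed, the state lies in
$$\mathcal E_a=(\mathcal H\otimes F_a)\oplus(\widetilde V_a\otimes o^\perp).$$
Let $\Pi$ be the projection of $\mathcal E$ onto $\widetilde{\mathcal H}$. For $w\in W_{a,j}$,
$$\Pi w\in\mathcal H\otimes F_a\qquad\text{and}\qquad\|\Pi w\|\le\|Q'_jo\|\,\|w\|.\tag{9}$$

*Step 2: add registers.* For each pair $(a,j)$, adjoin two new orthogonal copies of $W_{a,j}$, called its first and second registers. Denote their embeddings by $y^1_{a,j}$ and $y^2_{a,j}$. Let $y^0_{a,j}$ be the inclusion $W_{a,j}\subset\mathcal E$, and let $y^3_{a,j}=0$. Define three *links*
$$\Lambda^i_{a,j}=\operatorname{ran}\big(y^i_{a,j}-y^{i+1}_{a,j}\big),\qquad i=0,1,2.$$
Place the labels in distinct cells of an $r\times r$ grid. We replace all the $W_{a,j}$ by the following $N'+2r$ subspaces:

- for each $j$, the *data subspace* $\sum_a\Lambda^0_{a,j}$;
- for each row, the sum of $\Lambda^1_{a,j}$ over all $j$ and all $a$ in that row;
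- for each column, the sum of $\Lambda^2_{a,j}$ over all $j$ and all $a$ in that column.

Let *sector* $a$ be the sum of $\mathcal E_a$ and all registers with label $a$. It contains all links with label $a$.

*Step 3: change the inner product.* Write a vector as $Z=X+Y$, with $X\in\mathcal E$ and $Y=\sum_{a,j}\sum_{i=1,2}y^i_{a,j}w^i_{a,j}$. Define $\pi^i_aZ\in\mathcal H\otimes F_a$ by
$$\Pi X=\sum_a\pi^0_aZ,\qquad\pi^i_aZ=\sum_j\Pi w^i_{a,j}\quad(i=1,2).$$
The first decomposition is unique because the clock vectors form a basis.

Let $\kappa(a,b)$ be $0$ if $a=b$, $1$ if $a$ and $b$ lie in different rows, and $2$ otherwise. Define the symmetric form
$$\langle Z,Z'\rangle_*=\langle Z,Z'\rangle+\sum_{a,b}\ \sum_{\substack{0\le i,i'\le\kappa(a,b)\\(i,i')\ne(0,0)}}\langle\pi^i_aZ,\pi^{i'}_bZ'\rangle.$$

We check that it is positive definite. If $\Pi X=\sum_s\psi_s\otimes f_s$, then $\|X\|^2\ge\theta\sum_s\|\psi_s\|^2$. Together with (9) and Cauchy–Schwarz, this gives
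$$\sum_a\|\pi^0_aZ\|\le\sqrt{2L/\theta}\,\|X\|,\qquad\sum_a\sum_{i=1,2}\|\pi^i_aZ\|\le\sqrt{2L\omega'}\,\|Y\|.$$
The correction to $\|Z\|^2$ therefore has absolute value at most
$$4L\sqrt{\omega'/\theta}\,\|X\|\|Y\|+2L\omega'\|Y\|^2\le\tfrac12\|X\|\|Y\|+\tfrac1{32}\|Y\|^2\le\tfrac12\|Z\|^2.$$
Thus $\|Z\|_*^2\ge\frac12\|Z\|^2$. We use this inner product from now on. It agrees with the old one on $\mathcal E$ and on each sector.

Let $Z$ lie in sector $a$, let $b\ne a$, and let $w\in W_{b,j}$. Under the old inner product, $\langle Z,w\rangle=\langle\pi^0_aZ,\Pi w\rangle$, and $Z$ is orthogonal to the registers of $b$. Hence
$$\langle Z,y^i_{b,j}w\rangle_*=\mathbf 1\{i\le\kappa(a,b)\}\sum_{i'=0}^{\kappa(a,b)}\langle\pi^{i'}_aZ,\Pi w\rangle.\tag{10}$$
Taking differences in $i$ shows that $\Lambda^i_{b,j}$ is orthogonal to sector $a$ unless $i=\kappa(a,b)$. That one exceptional link belongs to a row or column that does not contain $a$.

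*Step 4: run the word.* It follows that, on sector $a$, the data subspaces and the row and column of $a$ act only through links with label $a$:

- The $j$-th data reflection exchanges $W_{a,j}$ with its first register.
- The row reflection exchanges the first and second registers.
- The column reflection negates the second registers.

Start from $X\in\mathcal E_a$, and let $w$ be its projection onto $W_{a,j}$. Apply the reflections *data $j$, row, column, row, data $j$*. The successive states are
$$X-w+y^1w,\quad X-w+y^2w,\quad X-w-y^2w,\quad X-w-y^1w,\quad X-2w.$$
This reproduces the reflection for $W_{a,j}$ in five steps, at cost $3\|w\|^2$. The clock steps take place in $\mathcal E$ and are unchanged.

The new flip therefore has at most $3N'+2r$ subspaces, length at most $5LL'+2LL'$, and cost at most $3cc'+L\theta c'\le4cc'$.

*Step 5: bound the overlap.* The starting vector $X_0$ lies in $\mathcal H\otimes F_{a_1}$. By (10) when $b\ne a_1$, and directly when $b=a_1$,
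$$\big\langle X_0,(y^i_{b,j}-y^{i+1}_{b,j})w\big\rangle_*=\mathbf 1\{i=\kappa(a_1,b)\}\,\langle X_0,w\rangle.$$

A vector in a data, row or column subspace has the form $\sum(y^i_{b,j}-y^{i+1}_{b,j})w_{b,j}$ for one fixed $i$. Its squared $*$-norm is at least $\frac12\sum\|w_{b,j}\|^2$, because each $w_{b,j}$ occupies its own register. By Cauchy–Schwarz, the squared projection of $X_0$ onto that subspace is at most $2\sum\|\operatorname{proj}_{W_{b,j}}X_0\|^2$, summed over its pairs $(b,j)$ with $\kappa(a_1,b)=i$.

Each pair $(b,j)$ is counted in exactly one subspace, so these subspaces contribute at most $2\omega\omega'$. The clock subspaces contribute at most $\theta\omega'\le\omega\omega'$. ∎

## F Proof of Lemma 3.9

For $1\le b\le N$, let $\mu_b=\lambda^{2(b-N-1)}$, so that $\sum_b\mu_b<1$. Choose angles with $\vartheta_0=0$ and $\sin^2\vartheta_b=\lambda^{-4b}$. Work in $\bigoplus_{b=0}^N\mathcal H\otimes\mathbb R^2$, and identify $\mathcal H$ with its image under the isometry
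$$z\mapsto\Big(\big(I-\textstyle\sum_b\mu_bQ_b\big)^{1/2}z,\ \sqrt{\mu_1}Q_1z,\ \dots,\ \sqrt{\mu_N}Q_Nz\Big)\otimes e_1.$$
Let $Z$ project onto this image. Let $X$ project onto $\bigoplus_b\mathcal H\otimes e_1$, and let $Y$ project onto $\bigoplus_b\mathcal H\otimes(\cos\vartheta_b,\sin\vartheta_b)$.

On the range of $X$, the product $XY$ multiplies block $b$ by $\cos^2\vartheta_b$. So $Z(XY)^{\lambda^{4a}}$ acts on $\mathcal H$ as
$$B_a=I-\sum_{b=1}^N\mu_bq_{ab}Q_b,\qquad q_{ab}=1-(1-\lambda^{-4b})^{\lambda^{4a}}.$$
Here $q_{aa}\ge1/2$ and $q_{ab}\le\min(1,\lambda^{4(a-b)})$. Consequently $\mu_bq_{ab}\le\mu_a\lambda^{-2|a-b|}$.

Take the integer $n_a=\lambda/\mu_a$. Since $B_a$ and $I-\mu_aq_{aa}Q_a$ are contractions,
$$\big\|B_a^{n_a}-(I-\mu_aq_{aa}Q_a)^{n_a}\big\|\le n_a\sum_{b\ne a}\mu_bq_{ab}\le\frac{2\lambda}{\lambda^2-1}\le\frac3\lambda.$$
Moreover,
$$\big\|(I-\mu_aq_{aa}Q_a)^{n_a}-(I-Q_a)\big\|\le e^{-\lambda/2}\le\frac1\lambda.$$
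The word $\big(Z(XY)^{\lambda^{4a}}\big)^{n_a}$ thus has the required accuracy, and its length is $n_a(2\lambda^{4a}+1)\le3\lambda^{4N+3}$. ∎
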